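\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{How semicircular universality fails on the free Poisson algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bourguin observed that kernels of odd order can have a semicircular limit on the Wigner chaos and a free Poisson limit on the free Poisson chaos. We determine how far this discrepancy can go. Consider mirror-symmetric kernels of fixed order and unit norm, each bounded with bounded support, whose Wigner integrals converge to the standard semicircular law. We prove that the possible weak limits of their free Poisson integrals are exactly the centered freely infinitely divisible laws of variance at most one if the order is odd, and exactly the symmetric ones among them if the order is even. The proof approximates the law of a free Poisson integral by an explicit freely infinitely divisible law. In a Cauchy transform distance, the error is at most the fourth root of the fourth free cumulant of the Wigner integral, whatever the order, and this exponent is optimal. The same classification holds for homogeneous sums of fixed degree at least two in triangular arrays of free, bounded, centered variables of unit variance, with no uniform bound on higher moments.
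\end{abstract}

\maketitle

\section{Introduction and background}

\subsection{Overview}

Let $S$ be a free Brownian motion and let $\hat N$ be a centered free Poisson measure on $\R_+$ with Lebesgue control. A function $f$ on $\R_+^q$ is \emph{mirror symmetric} if it equals its adjoint $f^*(t_1,\ldots,t_q)=\overline{f(t_q,\ldots,t_1)}$. By a \emph{normalized kernel of order $q$} we mean a bounded mirror-symmetric function on $\R_+^q$ with bounded support and $L^2$ norm one. Such a kernel defines two centered self-adjoint random variables of variance one, the Wigner integral $I_q^S(f)$ and the free Poisson integral $I_q^{\hat N}(f)$. We write
\[
\kappa(f)=\varphi\bigl(I_q^S(f)^4\bigr)-2
\]
for the fourth free cumulant of the \emph{Wigner} integral. Convergence in law will always mean weak convergence. For Wigner integrals of a fixed order it is the same as convergence of moments, because $\|I_q^S(f)\|\le q+1$. Their convergence to the standard semicircular law $\mathcal S(0,1)$ is governed by the free fourth moment theorem.

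\begin{theorem}[Kemp, Nourdin, Peccati and Speicher \cite{KNPS}]\label{t:knps}
Let $\{f_n\}$ be normalized kernels of a fixed order $q$. Then $I_q^S(f_n)$ converges in law to $\mathcal S(0,1)$ if and only if $\kappa(f_n)\to0$.
\end{theorem}

Semicircular limits of this kind are often universal. Deya and Nourdin \cite{DN2} considered homogeneous sums of degree at least two, with fully symmetric coefficients vanishing on diagonals. They proved that a semicircular limit for semicircular inputs persists for any fixed sequence of free, identically distributed, standardized inputs. It is then tempting to expect that $S$ can be replaced by $\hat N$. Bourguin showed that this is false, and that the parity of the order matters. His theorem builds on work of Nourdin and Peccati \cite{NP} and of Bourguin and Peccati \cite{BP}. It concerns the centered free Poisson law $Z(\lambda)$ of rate $\lambda>0$ and \emph{tamed} sequences, that is, sequences for which the diagram integrals of $|f_n|$ stay bounded.

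\begin{theorem}[Bourguin \cite{B}, Theorems 1.5 and 1.8]\label{t:b}
Let $\{f_n\}$ be a tamed sequence of mirror-symmetric kernels of order $q$ with $\|f_n\|^2=\lambda$, such that the moments of $I_q^{\hat N}(f_n)$ converge to those of $Z(\lambda)$. Then $I_q^S(f_n)$ converges in law to $Z(\lambda)$ if $q$ is even, and to $\mathcal S(0,\lambda)$ if $q$ is odd.
\end{theorem}

This gives one family of counterexamples to universality at odd orders, and none at even orders. It leaves open which laws can appear on the free Poisson side when the Wigner side is semicircular. Our main result gives the complete list. Neither tamedness nor any other uniform bound is assumed, here or below.

\begin{theorem}\label{t:main}
Fix an integer $q\ge1$ and let $\nu$ be a probability measure on $\R$. The following two assertions are equivalent:
\begin{enumerate}
\item[(i)] there are normalized kernels $f_n$ of order $q$ such that $I_q^S(f_n)$ converges in law to $\mathcal S(0,1)$ and $I_q^{\hat N}(f_n)$ converges in law to $\nu$;
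\item[(ii)] $\nu$ is freely infinitely divisible and centered, has variance at most one and, if $q$ is even, is symmetric.
\end{enumerate}
If $\nu$ satisfies \textup{(ii)}, has compact support and has variance one, then the kernels in \textup{(i)} can be chosen with $\sup_n\|I_q^{\hat N}(f_n)\|<\infty$, so that all moments converge.
\end{theorem}

Thus what survives of universality is free infinite divisibility, together with symmetry at even orders. Theorem~\ref{t:b} sees no counterexample at even orders because $Z(\lambda)$ is not symmetric.

The limit can be read off from the kernels. Centered freely infinitely divisible laws of finite variance are indexed by finite positive measures $\rho$ on $\R$. The law $\nu_\rho$ has Voiculescu transform $\int\rho(dx)/(\omega-x)$ and variance $\rho(\R)$. Now both multiple integrals act on the full Fock space over $L^2(\R_+)$, in which $f$ is a unit vector (see Section~\ref{s:prelim}). We may therefore define
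\begin{equation}\label{e:rho}
B_f=I_q^{\hat N}(f)-I_q^S(f),\qquad \rho_f=\text{the spectral measure of $B_f$ at the vector $f$}.
\end{equation}
We write $\mu_F$ for the law of $F$. We compare laws through their Cauchy transforms $G_\mu(z)=\int\mu(dx)/(z-x)$, by means of the distance
\[
\dd(\mu,\nu)=\sup_{\im z\ge2}|G_\mu(z)-G_\nu(z)|.
\]

\begin{theorem}\label{t:rate}
The following two statements hold.
\begin{enumerate}
\item[(1)] Let $f$ be a normalized kernel of any order $q\ge1$, and let $F=I_q^{\hat N}(f)$. Then
\[
\dd(\mu_F,\nu_{\rho_f})\le\kappa(f)^{1/4}.
\]
If $q$ is even, then $\rho_f$ and $\nu_{\rho_f}$ are symmetric.
\item[(2)] The exponent $1/4$ cannot be increased. There are $c>0$ and normalized kernels $f_n$ of order two, with $0<\kappa(f_n)\to0$, such that $F_n=I_2^{\hat N}(f_n)$ satisfies $\dd(\mu_{F_n},\nu)\ge c\,\kappa(f_n)^{1/4}$ for every symmetric law $\nu$.
\end{enumerate}
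\end{theorem}

Since the bound does not involve $q$, it gives a transfer principle in which the orders may vary.

\begin{corollary}\label{c:transfer}
Let $f_n$ be normalized kernels of arbitrary orders $q_n$, with $\kappa(f_n)\to0$. Then $I_{q_n}^{\hat N}(f_n)$ converges in law if and only if $\rho_{f_n}$ converges vaguely to some measure $\rho$. In that case the limit is $\nu_\rho$, and it is symmetric if the $q_n$ are even.
\end{corollary}

\begin{remark}
At even orders, Theorem~\ref{t:b} transfers the limit $Z(\lambda)$ from the free Poisson chaos to the Wigner chaos. By Theorem~\ref{t:main}, such a transfer fails for every compactly supported, symmetric, freely infinitely divisible law of variance one other than $\mathcal S(0,1)$, even for uniformly bounded sequences. The tetilla law of \cite{DN1} is an example.
\end{remark}

\begin{remark}
It is not enough in Theorem~\ref{t:main} that the Wigner limit be freely infinitely divisible. For $f=\one_{[0,1]^2}$, the integral $I_2^S(f)$ has law $Z(1)$. By the product formula, the moments of $I_2^{\hat N}(f)$ of orders $2,\ldots,6$ are $1,1,5,16,65$. Its free cumulants of these orders are therefore $1,1,3,11,39$. If its law were $\nu_\rho$, we would have
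\[
\int(x^2-4x+1)^2\,\rho(dx)=39-8\cdot11+18\cdot3-8+1=-2,
\]
which is impossible.
\end{remark}

The main step towards Theorem~\ref{t:rate} is an estimate that is not confined to a single chaos. For a finite sum $f$ of kernels of positive orders, viewed as a vector of the Fock space, put
\[
\hh(f)=\sup|\langle f,a\otimes b\rangle|,
\]
where $a$ and $b$ range over the unit vectors orthogonal to the vacuum. This is the norm of a Hankel form. For a normalized kernel one has $\hh(f)\le\kappa(f)^{1/4}$.

\begin{theorem}\label{t:hankel}
Let $f=f_1+\cdots+f_p$, where $f_q$ is a bounded mirror-symmetric function on $\R_+^q$ with bounded support, and $\sum_q\|f_q\|^2=1$. Let $F=\sum_qI_q^{\hat N}(f_q)$. Then the probability measure $\sigma_f$ defined in Section~\ref{s:algebra} satisfies
\[
\dd(\mu_F,\nu_{\sigma_f})\le\tfrac12\,\hh(f).
\]
\end{theorem}

Finally, we return to homogeneous sums, and show that other inputs produce no further limits. Call a polynomial in non-commuting variables
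\[
Q(x)=\sum_{i_1,\ldots,i_q=1}^N\alpha(i_1,\ldots,i_q)\,x_{i_1}\cdots x_{i_q}
\]
a \emph{normalized homogeneous sum} if $\alpha$ is mirror symmetric, has $\ell^2$ norm one, and vanishes whenever two consecutive indices agree. A \emph{standardized free family} is a finite family of free, bounded, self-adjoint, centered variables of variance one. Their laws may differ.

\begin{theorem}\label{t:sums}
Fix $q\ge2$. Let $Q_n$ be normalized homogeneous sums of degree $q$ which, evaluated at free $\mathcal S(0,1)$ variables, converge in law to $\mathcal S(0,1)$. For each $n$, let $X_n$ be a standardized free family. Then every weak limit point of the laws of $Q_n(X_n)$ satisfies assertion \textup{(ii)} of Theorem~\ref{t:main}. Conversely, there is one such sequence $\{Q_n\}$ for which every law satisfying \textup{(ii)} is the limit in law of $Q_n(X_n)$ for suitable $X_n$.
\end{theorem}

For sums of infinitesimal free arrays, infinite divisibility of the limits is the free Khinchin theorem of Bercovici and Pata \cite{BePa}. In Theorem~\ref{t:sums} the monomials need not be free. A single variable may also keep a large influence, as an example in \cite[Section 2]{DN2} shows. In higher degree, free infinite divisibility is known to be preserved by commutators \cite{AHS}, by certain quadratic forms \cite{EL}, and by a class of homogeneous polynomials in $R$-diagonal elements \cite{KPZ}. Those results are exact and depend on the form of the polynomial or of its inputs. Ours are asymptotic, and the hypothesis bears on the semicircular counterpart.

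The proofs start from the fact, due to Glockner, Sch\"urmann and Speicher \cite{GSS}, that the sum of a creation operator, the corresponding annihilation operator and a self-adjoint gauge operator is freely infinitely divisible. A multiple integral is the sum of the creation of $f$, the annihilation of $f$ and a remainder. We show that when $\hh(f)$ is small, this remainder behaves like a gauge operator in the equation for the Cauchy transform. Star contractions are not continuous in $L^2$, which is why tamedness was needed in \cite{BP,B}. We control them by pairing them with resolvents and using the trace property (Lemma~\ref{l:trace}).

\subsection{Plan}
Section~\ref{s:prelim} recalls what we need about freely infinitely divisible laws and the free Poisson algebra. The main results are proved in Section~\ref{s:proofs}, beginning with Theorem~\ref{t:hankel}, on which the others rest. The lemmas used there are stated and proved in Section~\ref{s:lemmas}, independently of Section~\ref{s:proofs}.

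\section{Preliminaries}\label{s:prelim}

We refer to \cite{NS} for the basic notions of free probability. Inner products are linear in the first argument.

\subsection{Freely infinitely divisible laws}\label{s:fid}
Let $\mu$ be a probability measure and let $y=\im z>0$. Then $\im(1/G_\mu(z))\ge y$. The numbers $1/(z-x)$, $x\in\R$, lie in a closed disc of diameter $1/y$, and hence so does $G_\mu(z)$. In particular $\dd\le1/2$. Weak convergence to a probability measure is equivalent to pointwise convergence of the Cauchy transforms on $\{\im z\ge2\}$.

For a finite positive measure $\rho$ on $\R$, put
\[
\phi_\rho(\omega)=\int\frac{\rho(dx)}{\omega-x}.
\]
By a theorem of Maassen \cite{M}, there is a bijection $\rho\mapsto\nu_\rho$ from the finite positive measures onto the centered freely infinitely divisible laws of finite variance, such that
\begin{equation}\label{e:maassen}
\omega_0+\phi_\rho(\omega_0)=z\qquad\text{for }\omega_0=1/G_{\nu_\rho}(z),\quad\im z>0.
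\end{equation}
The variance of $\nu_\rho$ is $\rho(\R)$. The bijection commutes with the reflection $x\mapsto-x$, so $\nu_\rho$ is symmetric if and only if $\rho$ is. Moreover, $\nu_\rho$ has compact support if and only if $\rho$ does. In that case its free cumulant of order $m\ge2$ is $\int x^{m-2}\rho(dx)$; see \cite[Lecture 13]{NS}.

\subsection{The free Poisson algebra}\label{s:algebra}
Let $\Fo=\C\Omega\oplus\Fo_+$, with $\Fo_+=\bigoplus_{m\ge1}L^2(\R_+^m)$, be the full Fock space. The vacuum $\Omega$ is the unit for $\otimes$. Let $\K\subset\Fo_+$ be the dense subspace of finite sums of bounded kernels with bounded support. For $a$ of order $m$, $b$ of order $n$ and $1\le r\le m\wedge n$, the arc and star contractions are
\begin{align*}
(a\cont{r}b)(\mathbf t,\mathbf t')&=\int a(\mathbf t,s_r,\ldots,s_1)\,b(s_1,\ldots,s_r,\mathbf t')\,ds,\\
(a\star_rb)(\mathbf t,x,\mathbf t')&=\int a(\mathbf t,x,s_{r-1},\ldots,s_1)\,b(s_1,\ldots,s_{r-1},x,\mathbf t')\,ds.
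\end{align*}
The second is written $a\star_r^{r-1}b$ in \cite{B}. We set $a\cont{0}b=a\otimes b$, and contractions of index $r>m\wedge n$ are zero. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cs}
\|a\cont{r}b\|\le\|a\|\,\|b\|,\qquad\|a\star_rb\|\le\sup_x\|a(\cdot,x,\cdot)\|\,\|b\|,
\end{equation}
where $x$ occupies position $m-r+1$. So, for $a\in\K$ of order $m$, the formulas
\begin{equation}\label{e:prod}
I_m^S(a)\eta=\sum_{r=0}^ma\cont{r}\eta,\qquad I_m^{\hat N}(a)\eta=\sum_{r=0}^ma\cont{r}\eta+\sum_{r=1}^ma\star_r\eta
\end{equation}
define bounded operators on $\Fo$. The isometry and product formulas of \cite{BS} and \cite[Section 3]{BP} say that these operators are the multiple integrals, acting by left multiplication on their respective $L^2$ spaces. The state is $\varphi(Y)=\langle Y\Omega,\Omega\rangle$.

We abbreviate $I_m^{\hat N}$ to $I$ and extend it linearly to $\K$. Then $I(a)^*=I(a^*)$, and the operators $c+I(a)$, with $c\in\C$ and $a\in\K$, form an algebra. The state $\varphi$ is a trace on its norm closure $\mathscr A$.

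For $a\in\K$, let $L_a\eta=a\otimes\eta$. The term $r=m$ of the arc sum in \eqref{e:prod} is $L_{a^*}^*\eta$. We define
\[
T_a=I(a)-L_a-L_{a^*}^*,\qquad D_a=L_a+T_a,\qquad\text{so that}\qquad D_{a^*}^*=I(a)-L_a.
\]
Now let $f=\sum_qf_q\in\K$ satisfy $f=f^*$ and $\|f\|=1$. The operator $T_f$ is self-adjoint and vanishes on $\Omega$, so it preserves $\Fo_+$. We let $\sigma_f$ be its spectral measure at $f$. For $a=\sum_ja_j\in\Fo_+$, put
\[
H_fa=\sum_{1\le j<q}f_q\cont{j}a_j.
\]
By the Cauchy--Schwarz inequality, $H_fa\in\K$. Since $\langle H_fa,b\rangle=\langle f,b\otimes a^*\rangle$ for $b\in\Fo_+$, we have $\|H_f\|=\hh(f)$.

We shall also use two bilinear products on $\K$. For $a$ and $b$ of orders $m,n\ge1$, they are
\[
a\bullet b=\sum_{r=1}^{m\wedge n}a\star_rb,\qquad a\circ b=\sum_{r=1}^{(m\wedge n)-1}a\cont{r}b.
\]
Let $f$ be a normalized kernel of order $q$. The operator in \eqref{e:rho} is $B_f\eta=f\bullet\eta$. We put $C_f\eta=f\circ\eta$. Both are bounded by \eqref{e:cs}, and on $\Fo_+$
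\begin{equation}\label{e:split}
T_f=B_f+C_f+H_f.
\end{equation}
Computing $\|I_q^S(f)f\|^2$ from \eqref{e:prod} gives the first of the relations
\begin{equation}\label{e:kappa}
\kappa(f)=\sum_{r=1}^{q-1}\|f\cont{r}f\|^2=\|f\circ f\|^2,\qquad\hh(f)\le\min\{1,\kappa(f)^{1/4}\}.
\end{equation}
For the second, note that $H_f$ is the orthogonal sum of the maps $H_r\colon a\mapsto f\cont{r}a$ from $L^2(\R_+^r)$ to $L^2(\R_+^{q-r})$, $1\le r<q$. The Hilbert--Schmidt norms of $H_r$ and $H_rH_r^*$ are $1$ and $\|f\cont{r}f\|$.

\section{Proof of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:hankel}}
Write $T=T_f$, $H=H_f$ and $\hh=\hh(f)$. Since $\dd\le1/2$, we may assume $\hh\le1$. Fix $z$ with $y=\im z\ge2$, and set
\[
R=(z-F)^{-1}\in\mathscr A,\qquad G=\varphi(R),\qquad\omega=1/G,\qquad\xi=(\omega-T)^{-1}f\in\Fo_+.
\]
Write $R\Omega=G\Omega+\psi$ and $R^*\Omega=\overline G\Omega+\beta$, with $\psi,\beta\in\Fo_+$. Let $P_+$ be the projection onto $\Fo_+$. Projecting $(z-F)R\Omega=\Omega$ gives $(z-P_+FP_+)\psi=Gf$, and similarly for $\beta$. Together with Section~\ref{s:fid}, this yields
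\begin{equation}\label{e:basic}
\|\xi\|\le\frac1y,\qquad\|\psi\|,\|\beta\|\le\frac{|G|}y\le\frac1{y^2},\qquad\|R^*-\overline G\|\le\frac1y.
\end{equation}

\emph{Step 1: an approximate equation for $G$.}
Let $\eta\in\K$ and $u=H\psi$. By \eqref{e:leib1} in Lemma~\ref{l:leibniz},
\[
F\bigl((R\Omega)\otimes\eta\bigr)=GF\eta+(F\psi)\otimes\eta+D_{u^*}^*\eta.
\]
On the other hand, $(FR\Omega)\otimes\eta=GL_f\eta+(F\psi)\otimes\eta$. Since $F-L_f=T+L_f^*$, we get
\[
(z-F)\bigl((R\Omega)\otimes\eta\bigr)=\eta-G(T+L_f^*)\eta-D_{u^*}^*\eta.
\]
Take the inner product with $R^*\Omega$. The left side gives $\langle(R\Omega)\otimes\eta,\Omega\rangle=0$. After multiplication by $\omega$, we obtain
\[
\bigl\langle(\omega-T)\eta-L_f^*\eta,\,R^*\Omega\bigr\rangle=\omega\,\langle\eta,D_{u^*}R^*\Omega\rangle.
\]
By continuity this holds for every $\eta\in\Fo_+$. Lemma~\ref{l:trace} and \eqref{e:basic} give
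\[
\|D_{u^*}R^*\Omega\|\le\frac{\|u\|}y\le\frac{\hh\,|G|}{y^2}.
\]
Now choose $\eta=\xi$. We have $\langle f,R^*\Omega\rangle=\varphi(RF)=zG-1$, and
\[
\langle L_f^*\xi,R^*\Omega\rangle=\langle\xi,\overline Gf+f\otimes\beta\rangle=G\phi_{\sigma_f}(\omega)+\langle\xi,f\otimes\beta\rangle.
\]
Consequently,
\begin{equation}\label{e:step1}
\bigl|zG-1-G\phi_{\sigma_f}(\omega)\bigr|\le\frac{\hh}{y^3}+|\langle\xi,f\otimes\beta\rangle|.
\end{equation}

\emph{Step 2: the remainder.}
Let $\Lambda$ be the supremum of $|\langle\xi,a\otimes\beta\rangle|$ over the unit vectors $a\in\bigoplus_{j=1}^pL^2(\R_+^j)$. It is finite, because $\|a\otimes\beta\|\le\sqrt p\,\|\beta\|$. Fix such an $a$, and put
\[
a'=(\overline\omega-T)^{-1}a\in\Fo_+,\qquad v=Ha'\in\K.
\]
Then $\|a'\|\le1/y$ and $\|v\|\le\hh/y$, and all components of $v$ have order less than $p$. For $b\in\K$, identity \eqref{e:leib2} gives
\[
(\overline\omega-T)(a'\otimes b)=a\otimes b-T_vb.
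\]
Pairing with $\xi$ and using $(\omega-T)\xi=f$, we find
\[
\bigl|\langle\xi,a\otimes b\rangle-\langle\xi,T_vb\rangle\bigr|=|\langle f,a'\otimes b\rangle|\le\frac{\hh}y\|b\|.
\]
The inequality between the outer terms extends by continuity to $b=\beta$. Now $T_v\beta=D_v\beta-v\otimes\beta$. Since $\beta=(R^*-\overline G)\Omega$, Lemma~\ref{l:trace} and \eqref{e:basic} give $\|D_v\beta\|\le\hh/y^2$. Hence
\[
|\langle\xi,a\otimes\beta\rangle|\le\frac{\hh}{y^3}+\frac{\hh}{y^3}+|\langle\xi,v\otimes\beta\rangle|\le\frac{2\hh}{y^3}+\frac{\hh}y\,\Lambda.
\]
Taking the supremum over $a$ and using $\hh/y\le1/2$, we get $\Lambda\le4\hh/y^3$.

\emph{Step 3: conclusion.}
The last term of \eqref{e:step1} is at most $\Lambda$. Therefore
\begin{equation}\label{e:dyson}
\frac{|\omega+\phi_{\sigma_f}(\omega)-z|}{|\omega|}\le\frac{5\hh}{y^3}.
\end{equation}
By Lemma~\ref{l:stable}, $|G-G_{\nu_{\sigma_f}}(z)|\le20\hh/(3y^4)\le\hh/2$. \qed

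\subsection{Proof of Theorem \ref{t:rate}(1)}
We may assume $\kappa=\kappa(f)\le1$. We keep the notation of the previous proof, and note that \eqref{e:dyson} applies because $\hh\le1$. By \eqref{e:split} and the resolvent identity,
\[
\phi_{\sigma_f}(\omega)-\phi_{\rho_f}(\omega)=\bigl\langle(\omega-T)^{-1}(C_f+H)(\omega-B_f)^{-1}f,\,f\bigr\rangle.
\]
Lemma~\ref{l:arc} and the inequalities $|\omega|\ge\im\omega\ge y$ give
\[
|\phi_{\sigma_f}(\omega)-\phi_{\rho_f}(\omega)|\le\frac1y\Bigl(\frac{2|\omega|\sqrt\kappa}{y^2}+\frac{\hh}y\Bigr)\le|\omega|\,\frac{2\sqrt\kappa+\hh}{y^3}.
\]
Combine this with \eqref{e:dyson} and apply Lemma~\ref{l:stable} to $\rho_f$. In view of \eqref{e:kappa},
\[
|G-G_{\nu_{\rho_f}}(z)|\le\frac{4(6\hh+2\sqrt\kappa)}{3y^4}\le\frac{\hh}2+\frac{\sqrt\kappa}6\le\kappa^{1/4}.
\]

If $\eta$ has order $n$, then $f\star_r\eta$ has order $q+n-2r+1$. So for even $q$ the operator $B_f$ reverses the parity of the order, and $\langle B_f^mf,f\rangle=0$ for all odd $m$. As $\rho_f$ has compact support, it is symmetric, and so is $\nu_{\rho_f}$. \qed

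\subsection{Proof of Corollary \ref{c:transfer}}
Every subsequence of $\{\rho_{f_n}\}$ has a further subsequence that converges vaguely to a measure $\rho$ of mass at most one. Along it, $I_{q_n}^{\hat N}(f_n)$ converges in law to $\nu_\rho$, by Theorem~\ref{t:rate}(1) and Lemma~\ref{l:stable}. Since $\rho\mapsto\nu_\rho$ is injective, the whole sequence converges in law if and only if there is only one vague limit point. Vague limits of symmetric measures are symmetric. \qed

\subsection{Proof of Theorem \ref{t:main}}\label{s:construction}
The implication (i) $\Rightarrow$ (ii) follows from Theorem~\ref{t:knps} and Corollary~\ref{c:transfer}.

For the converse, let $\nu=\nu_\rho$, where $\rho(\R)\le1$ and $\rho$ is symmetric if $q$ is even. For each $n$, choose non-zero real numbers $a_1,\ldots,a_n$, depending on $n$, such that $\frac1n\sum_j\delta_{a_j}\to\rho$ vaguely. The missing mass $1-\rho(\R)$ is sent to infinity. If $\rho$ is a compactly supported probability measure, we take the $a_j$ uniformly bounded.

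Put $k=(q-1)/2$ if $q$ is odd, and $k=q-1$ if $q$ is even. Take pairwise disjoint bounded intervals $U_j$ and $V_{j,l}$, for $j\le n$ and $l\le k$, with $|V_{j,l}|=1$. Let $c_j=\one_{V_{j,1}}\otimes\cdots\otimes\one_{V_{j,k}}$, with $c_j=\Omega$ if $k=0$. Define $f_n=\sum_{j=1}^nw_j$, where
\begin{align*}
w_j&=a_j\,c_j^*\otimes\one_{U_j}\otimes c_j,&|U_j|&=1/(na_j^2),&&\text{if $q$ is odd},\\
w_j&=a_j\,(\one_{U_j}\otimes c_j+c_j^*\otimes\one_{U_j}),&|U_j|&=1/(2na_j^2),&&\text{if $q$ is even}.
\end{align*}
In both cases $\|w_j\|^2=1/n$, and $f_n$ is a normalized kernel. Contractions of positive index between different $w_j$ vanish. Thus \eqref{e:cs} and \eqref{e:kappa} give $\kappa(f_n)\le(q-1)/n$, and $I_q^S(f_n)$ converges in law to $\mathcal S(0,1)$.

Split $B_{f_n}=B^U+B^V$, according to whether the shared variable $x$ of the star contraction lies in $U=\bigcup_jU_j$ or not. Both parts are self-adjoint. For $x\in V_{j,l}$, in any position, we have $\|f_n(\cdot,x,\cdot)\|\le\|w_j\|$. So \eqref{e:cs} gives $\|B^V\|\le q/\sqrt n$. We now compute the spectral measure of $B^U$ at $f_n$.

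\emph{Case 1: $q$ is odd.} Only the star contraction of index $k+1$ contributes to $B^U$, and $B^Uw_j=a_jw_j$. The spectral measure is $\frac1n\sum_j\delta_{a_j}$.

\emph{Case 2: $q$ is even.} Only the indices $1$ and $q$ contribute. For every $\eta\in\Fo$ they give
\[
B^U(\one_{U_j}\otimes\eta)=a_j\,c_j^*\otimes\one_{U_j}\otimes\eta,\qquad B^U(c_j^*\otimes\one_{U_j}\otimes\eta)=a_j\,\one_{U_j}\otimes\eta.
\]
Let $w_j'=a_j(c_j^*\otimes\one_{U_j}\otimes c_j+\one_{U_j})$. Then $B^Uw_j=a_jw_j'$ and $B^Uw_j'=a_jw_j$. The $2n$ vectors $w_j,w_j'$ are orthogonal and have the same norm. The spectral measure is therefore $\frac1{2n}\sum_j(\delta_{a_j}+\delta_{-a_j})$.

In both cases the spectral measure of $B^U$ at $f_n$ converges vaguely to $\rho$. By the resolvent identity, its Cauchy transform at $\omega$ differs from $\phi_{\rho_{f_n}}(\omega)$ by at most $\|B^V\|/(\im\omega)^2$. Hence $\rho_{f_n}\to\rho$ vaguely, and Corollary~\ref{c:transfer} gives (i). The last assertion of the theorem follows from the bound
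\[
\|I(f_n)\|\le q+1+q\max\{1,|a_1|,\ldots,|a_n|\},
\]
which is a consequence of \eqref{e:cs} and \eqref{e:prod}. \qed

\subsection{Proof of Theorem \ref{t:rate}(2)}
Let $g_n$ be the kernel of Section~\ref{s:construction} for $q=2$ and $a_1=\cdots=a_n=1$. Then $\|I(g_n)\|\le5$ and $\kappa(g_n)\le1/n$, and $I(g_n)$ converges in moments to a symmetric law. Here $|U|=1/2$. Put $h=\one_U\otimes\one_U$. This kernel is orthogonal to $g_n$, with $\|h\|=1/2$ and $\|I(h)\|\le5$. For $0<\varepsilon\le1$, define
\[
f=\gamma\,(g_n+\varepsilon h),\qquad\gamma=(1+\varepsilon^2/4)^{-1/2},\qquad F=I(f),
\]
where $n=n(\varepsilon)$ will be large. Then $f$ is a normalized kernel, $\|F\|\le10$ and $\|F-I(g_n)\|\le10\varepsilon$.

By \eqref{e:kappa}, $\kappa(f)^{1/4}$ is the Schatten $4$-norm of the integral operator with kernel $f$. Hence, for large $n$,
\[
0<\kappa(f)^{1/4}\le n^{-1/4}+\varepsilon/2\le\varepsilon.
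\]
Consider $\Theta_\varepsilon=(G_{\mu_F}-G_{\mu_{-F}})/\varepsilon$. The difference of the Cauchy transforms of $I(g_n)$ and $-I(g_n)$ tends to zero uniformly on $\{|z|>11\}$. By the resolvent identity, we can thus take $n$ so large that $|\Theta_\varepsilon|\le21$ on that set.

The coefficient of $z^{-6}$ in the Laurent expansion of $\Theta_\varepsilon$ is $2\varphi(F^5)/\varepsilon$. The kernels $g_n$ and $h$ are non-negative, and so is every term obtained from them through \eqref{e:prod}. The component of order one of $I(g_n)^2\Omega$ is $g_n\star_2g_n\ge\one_U$. So the component of order two of $I(g_n)^4\Omega$ is at least $h$, and
\[
\varphi(F^5)\ge\gamma^5\varepsilon\,\varphi\bigl(I(g_n)^4I(h)\bigr)\ge\gamma^5\varepsilon\|h\|^2\ge\varepsilon/8.
\]
By Montel's theorem, the $\Theta_\varepsilon$ form a normal family on $\{|z|>11\}$. By the last inequality, none of its limit points is identically zero. None of them can therefore vanish on all of $\{|z|>11,\ \im z\ge2\}$. It follows that $\dd(\mu_F,\mu_{-F})\ge2c\varepsilon$ for some $c>0$ independent of $\varepsilon$.

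The distance $\dd$ is invariant under reflection. So every symmetric law $\nu$ satisfies
\[
\dd(\mu_F,\nu)\ge\tfrac12\dd(\mu_F,\mu_{-F})\ge c\varepsilon\ge c\,\kappa(f)^{1/4}.
\]
Letting $\varepsilon\to0$ along a sequence completes the proof. \qed

\subsection{Proof of Theorem \ref{t:sums}}
Let $f_n$ be the kernel that Lemma~\ref{l:poisson} associates with $Q_n$ and $X_n$. By the hypothesis and Theorem~\ref{t:knps}, $\kappa(f_n)\to0$. Lemma~\ref{l:poisson}, Theorem~\ref{t:rate}(1) and \eqref{e:kappa} give
\[
\dd\bigl(\mu_{Q_n(X_n)},\nu_{\rho_{f_n}}\bigr)\le(1+q/2)\,\kappa(f_n)^{1/4}\longrightarrow0.
\]
The first assertion follows as in the proof of Corollary~\ref{c:transfer}.

For the converse, consider the kernels of Section~\ref{s:construction}. Consecutive factors in each of their elementary tensors have disjoint supports. By \eqref{e:prod}, $I(f_n)$ is thus a normalized homogeneous sum $Q_n$ in the standardized free family formed by the $\hat N(V_{j,l})$ and the $\operatorname{sign}(a_j)|U_j|^{-1/2}\hat N(U_j)$. Likewise, $I_q^S(f_n)$ is the same polynomial in free $\mathcal S(0,1)$ variables. The non-zero coefficients of $Q_n$ equal $n^{-1/2}$ if $q$ is odd and $(2n)^{-1/2}$ if $q$ is even. So $Q_n$ does not depend on the target law. \qed

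\section{Auxiliary lemmas}\label{s:lemmas}

\begin{lemma}\label{l:stable}
Let $\rho$ be a positive measure with $\rho(\R)\le1$. If $y=\im z\ge2$ and $\im\omega\ge y$, then
\[
\Bigl|\frac1\omega-G_{\nu_\rho}(z)\Bigr|\le\frac4{3y}\cdot\frac{|\omega+\phi_\rho(\omega)-z|}{|\omega|}.
\]
Moreover, if $\rho_n(\R)\le1$ and $\rho_n\to\rho$ vaguely, then $\nu_{\rho_n}\to\nu_\rho$ weakly.
\end{lemma}

\begin{proof}
Let $\omega_0=1/G_{\nu_\rho}(z)$, so that $\im\omega_0\ge y$. By \eqref{e:maassen},
\[
\omega+\phi_\rho(\omega)-z=(\omega-\omega_0)\Bigl(1-\int\frac{\rho(dx)}{(\omega-x)(\omega_0-x)}\Bigr).
\]
The last factor has modulus at least $3/4$. Since $|1/\omega-1/\omega_0|\le|\omega-\omega_0|/(y|\omega|)$, the inequality follows.

For the second claim, apply the inequality to $\rho_n$ with $\omega=1/G_{\nu_\rho}(z)$. Vague convergence gives $\phi_{\rho_n}(\omega)\to\phi_\rho(\omega)=z-\omega$. Hence $G_{\nu_{\rho_n}}(z)\to G_{\nu_\rho}(z)$.
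\end{proof}

\begin{lemma}\label{l:leibniz}
Let $f\in\K$ satisfy $f=f^*$ and $\|f\|=1$. Let $a\in\Fo_+$, $b\in\K$ and $v=H_fa$. Then
\begin{align}
I(f)(a\otimes b)&=(I(f)a)\otimes b+D_{v^*}^*b,\label{e:leib1}\\
T_f(a\otimes b)&=(T_fa)\otimes b+T_vb.\label{e:leib2}
\end{align}
\end{lemma}

\begin{proof}
The map $a\mapsto a\otimes b$ is bounded, and $v$ depends on finitely many components of $a$. By linearity and continuity, it is enough to treat one component $f_q$ of $f$ and a kernel $a$ of order $j$.

An arc or star contraction of index $r\le j$ of $f_q$ with $a\otimes b$ involves only the variables of $a$. These contractions give the first terms on the right. Contractions of index $r>j$ occur only when $j<q$. In that case $v=f_q\cont{j}a$, and
\[
f_q\cont{r}(a\otimes b)=v\cont{r-j}b,\qquad f_q\star_r(a\otimes b)=v\star_{r-j}b.
\]
Summing over $j<r\le q$ gives $(I(v)-L_v)b=D_{v^*}^*b$. Omitting the arc contraction of index $q$ gives $T_vb$.
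\end{proof}

The operator norm of $D_v$ is not controlled by $\|v\|$. The next lemma shows that its action on bounded random variables is.

\begin{lemma}\label{l:trace}
For all $v\in\K$ and $Y\in\mathscr A$, we have $\|D_vY\Omega\|\le\|v\|\,\|Y\|$.
\end{lemma}

\begin{proof}
We first show that, for $u,v\in\K$,
\begin{equation}\label{e:wick}
I(u\otimes v)=L_uI(v)+(I(u)-L_u)L_{v^*}^*.
\end{equation}
By bilinearity, we may assume that $u$ and $v$ each have a single order. Let $m$ be the order of $v$. In the expansion \eqref{e:prod} of $I(u\otimes v)\eta$, the contractions of index at most $m$ do not involve $u$, and they sum to $L_uI(v)\eta$. Each of the others first contracts all of $v$, which yields $L_{v^*}^*\eta$, and then applies a contraction of positive index with $u$. This proves \eqref{e:wick}.

Taking $u=v^*$, we obtain
\[
\Gamma:=D_v^*D_v=\bigl(I(v^*)-L_{v^*}\bigr)\bigl(I(v)-L_{v^*}^*\bigr)=I(v^*)I(v)-I(v^*\otimes v).
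\]
So the positive operator $\Gamma$ belongs to $\mathscr A$, and $\varphi(\Gamma)=\|D_v\Omega\|^2=\|v\|^2$. Since $\varphi$ is a trace on $\mathscr A$,
\[
\|D_vY\Omega\|^2=\varphi(Y^*\Gamma Y)=\varphi(\Gamma^{1/2}YY^*\Gamma^{1/2})\le\|Y\|^2\|v\|^2.\qedhere
\]
\end{proof}

The next proof uses the standard doubling of non-crossing partitions into non-crossing pairings. In that picture, the sum of $\bullet$ and $\circ$ is a product of the type studied for planar algebras by Jones, Shlyakhtenko and Walker \cite{JSW}.

\begin{lemma}\label{l:products}
The products $\bullet$ and $\circ$ are associative, and for $a,b,c\in\K$,
\begin{equation}\label{e:mixed}
(a\bullet b)\circ c+(a\circ b)\bullet c=a\bullet(b\circ c)+a\circ(b\bullet c).
\end{equation}
If $\diamond$ denotes either product, then $(a\diamond b)^*=b^*\diamond a^*$ and
\begin{equation}\label{e:frob}
\langle a\diamond b,c\rangle=\langle b,a^*\diamond c\rangle=\langle a,c\diamond b^*\rangle.
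\end{equation}
\end{lemma}

\begin{proof}
Let $a,b,c$ have orders $m,n,p$. Write $a\diamond_{2r}b=a\cont{r}b$ and $a\diamond_{2r-1}b=a\star_rb$, so that $a\diamond_kb$ has order $m+n-k$. Call $k$ admissible if $0<k<2(m\wedge n)$. Then $a\bullet b$ and $a\circ b$ are the sums of $a\diamond_kb$ over the odd and the even admissible $k$, respectively.

Attach two adjacent endpoints to each variable. To form $a\diamond_kb$, join the last $k$ endpoints of $a$ to the first $k$ endpoints of $b$ by nested arcs. Then identify the variables joined by an arc, and integrate those left without a free endpoint. Every remaining variable again has two adjacent free endpoints. By Fubini's theorem, an iterated product of $a,b,c$ therefore depends only on three numbers: the number $i$ of arcs between $a$ and $b$, the number $j$ between $b$ and $c$, and the number $e$ between $a$ and $c$.

For $(a\diamond_kb)\diamond_lc$ these numbers are $i=k$, $j=\min\{l,2n-k\}$ and $e=l-j$. Under this correspondence, the admissible pairs $(k,l)$ are in bijection with the triples satisfying
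\[
i,j\ge1,\quad e\ge0,\quad i+j\le2n,\quad e\,(2n-i-j)=0,\quad i+e<2m,\quad j+e<2p.
\]
These conditions are unchanged when $(i,m)$ and $(j,p)$ are exchanged. So the same triples index the admissible terms of the other bracketing, and
\[
(a\diamond_ib)\diamond_{j+e}c=a\diamond_{i+e}(b\diamond_jc).
\]
Either $e=0$ or $i\equiv j\pmod2$. In both cases the pairs $(i,j+e)$ and $(i+e,j)$ contain the same number of even entries. Summing over the triples for which this number is $0$, $2$ or $1$ gives, in turn, the associativity of $\bullet$, that of $\circ$, and \eqref{e:mixed}.

The identity $(a\diamond_kb)^*=b^*\diamond_ka^*$ is immediate from the definitions. So is $\langle a\diamond_kb,c\rangle=\langle b,a^*\diamond_{2m-k}c\rangle$ when $p=m+n-k$. In that case $k$ is admissible for $(a,b)$ exactly when $2m-k$ is admissible for $(a^*,c)$. This proves the first equality in \eqref{e:frob}. The second follows by taking adjoints.
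\end{proof}

Estimating $C_f$ term by term would cost a factor depending on $q$. The following bound avoids this loss.

\begin{lemma}\label{l:arc}
For every normalized kernel $f$ and every non-real $\omega$,
\[
\|C_f(\omega-B_f)^{-1}f\|\le\frac{2|\omega|\sqrt{\kappa(f)}}{(\im\omega)^2}.
\]
\end{lemma}

\begin{proof}
Write $B=B_f$ and $\widetilde B\eta=\eta\bullet f=(B\eta^*)^*$. Both operators are self-adjoint on $\Fo_+$, and they have the same norm. Let $f^k=B^{k-1}f$ be the $k$th power of $f$ for the product $\bullet$. By Lemma~\ref{l:products}, $(f^k)^*=f^k$. Put $x_{j,k}=f^j\circ f^k$ for $j,k\ge1$, and $x_{j,k}=0$ if $j=0$ or $k=0$. We claim that, for all $j,k\ge0$,
\begin{equation}\label{e:rec}
x_{j+1,k}-Bx_{j,k}=x_{1,j+k}-\widetilde B^kx_{1,j},\qquad\langle x_{1,j},x_{1,k}\rangle=\langle x_{j,k},x_{1,1}\rangle.
\end{equation}
Both identities are trivial if $j=0$ or $k=0$. Otherwise, the first is \eqref{e:mixed} for $(f,f^j,f^k)$. The second follows from \eqref{e:frob} and associativity:
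\[
\langle f\circ f^j,f\circ f^k\rangle=\langle f^j,(f\circ f)\circ f^k\rangle=\langle f^j\circ f^k,f\circ f\rangle.
\]

The first identity in \eqref{e:rec} shows that $\|x_{j,k}\|$ grows at most exponentially in $j+k$. For large $|\omega|$ and $|\zeta|$ we can therefore define
\[
X(\omega)=\sum_{k\ge0}\frac{x_{1,k}}{\omega^{k+1}}=\frac1\omega\,C_f(\omega-B)^{-1}f,\qquad W(\omega,\zeta)=\sum_{j,k\ge0}\frac{x_{j,k}}{\omega^{j+1}\zeta^{k+1}}.
\]
In terms of these series, \eqref{e:rec} reads
\begin{gather*}
W(\omega,\zeta)=(\omega-B)^{-1}\Bigl[\frac{X(\zeta)-X(\omega)}{\omega-\zeta}-(\zeta-\widetilde B)^{-1}X(\omega)\Bigr],\\
\langle X(\omega),X(\overline\zeta)\rangle=\langle W(\omega,\zeta),x_{1,1}\rangle.
\end{gather*}
The resolvent expressions extend $X$ and $W$ analytically to all $\omega,\zeta$ in the connected set $\C\setminus[-\|B\|,\|B\|]$. The last identity persists there by analytic continuation.

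Take $\zeta=\overline\omega$. Let $t=|\im\omega|$ and $M=\max\{\|X(\omega)\|,\|X(\overline\omega)\|\}$. Then $\|W(\omega,\overline\omega)\|\le2M/t^2$. Since $\|x_{1,1}\|=\sqrt{\kappa(f)}$ by \eqref{e:kappa},
\[
\|X(\omega)\|^2\le2M\sqrt{\kappa(f)}/t^2.
\]
The same bound holds with $\overline\omega$ in place of $\omega$. Hence $M\le2\sqrt{\kappa(f)}/t^2$, which proves the lemma.
\end{proof}

The last lemma compares a homogeneous sum with a free Poisson integral. The expansion of a reduced word into $2q+1$ operators, on which it relies, is the one used by Ricard and Xu \cite{RX}.

\begin{lemma}\label{l:poisson}
Let $Q$ be a normalized homogeneous sum of degree $q\ge2$, and let $X=(X_1,\ldots,X_N)$ be a standardized free family. There is a normalized kernel $f$ of order $q$ such that $I_q^S(f)$ is the value of $Q$ at free $\mathcal S(0,1)$ variables, and
\[
\dd\bigl(\mu_{Q(X)},\mu_{I(f)}\bigr)\le\tfrac q2\,\hh(f).
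\]
\end{lemma}

\begin{proof}
Let $E_i=[i-1,i)$. Let $g_i$ be a bounded real function supported by $E_i$ whose law under Lebesgue measure on $E_i$ is that of $X_i$. The $g_i$ are orthonormal. Put
\[
f=\sum\alpha(i_1,\ldots,i_q)\,g_{i_1}\otimes\cdots\otimes g_{i_q}.
\]
Since consecutive indices differ, \eqref{e:prod} gives $I_q^S(f)=Q(I_1^S(g_1),\ldots,I_1^S(g_N))$. Write $F=I(f)$ and $\hh=\hh(f)$.

Let $\mathcal H_i$ be the space of functions in $L^2(E_i)$ with integral zero. Let $P$ be the orthogonal projection of $\Fo$ onto the space of reduced words
\[
\mathcal R=\C\Omega\oplus\bigoplus_{m\ge1}\ \bigoplus_{j_1\ne j_2,\ldots,j_{m-1}\ne j_m}\mathcal H_{j_1}\otimes\cdots\otimes\mathcal H_{j_m}.
\]
This is the Hilbert space of the free product of the algebras $L^\infty(E_i)$; see \cite[Lecture 7]{NS}. We may thus realize $X_i$ on $\mathcal R$ as follows. On a word that does not begin in $\mathcal H_i$, it acts as $L_{g_i}$. On a word $h\otimes w$ with $h\in\mathcal H_i$,
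\[
X_i(h\otimes w)=\Bigl(g_ih-\one_{E_i}\int g_ih\Bigr)\otimes w+\Bigl(\int g_ih\Bigr)w.
\]
Apply $X_{i_q},\ldots,X_{i_1}$ successively to a word. As soon as one of them has created or modified a letter, all the following ones act as creations, because consecutive indices differ. The resulting terms are those of \eqref{e:prod}, except that non-reduced words are discarded and the shared letter of each star contraction is centered. In other words, $Q(X)=PF|_{\mathcal R}$.

We claim that $\|(1-P)F\eta\|\le2q\hh\|\eta\|$ for $\eta\in\mathcal R$. The part of $f$ with first index $i$ has the form $g_i\otimes b$, so its norm is at most $\hh$. The same holds for the part with last index $i$. We treat the terms of \eqref{e:prod} in turn.

\emph{Creation.} The vector $(1-P)(f\otimes\eta)$ is an orthogonal sum over $i$. Its $i$th term is the part of $f$ with last index $i$, tensored with the part of $\eta$ beginning in $\mathcal H_i$. Its norm is therefore at most $\hh\|\eta\|$.

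\emph{Arc contractions.} For $1\le r<q$, the map $\eta\mapsto f\cont{r}\eta$ acts as $H_r$ on the first $r$ variables, so its norm is at most $\hh$. For $r=q$ it maps $\mathcal R$ into $\mathcal R$.

\emph{Star contractions.} Fix $1\le r\le q$, and let $\eta_i$ be the part of $\eta$ whose $r$th letter lies in $\mathcal H_i$. The vector $(1-P)(f\star_r\eta_i)$ is $f\cont{r}\eta_i$ with the letter $\one_{E_i}$ inserted in position $q-r+1$. These vectors are orthogonal for different $i$, and each has norm at most $\hh\|\eta_i\|$. For $r<q$ this is the previous bound. For $r=q$ it holds because only the part of $f$ with first index $i$ contributes. Thus $\|(1-P)(f\star_r\eta)\|\le\hh\|\eta\|$.

Adding these $1+(q-1)+q$ bounds proves the claim. Finally, let $\eta=(z-Q(X))^{-1}\Omega\in\mathcal R$. Then $(z-F)\eta=\Omega-(1-P)F\eta$. Applying $(z-F)^{-1}$ and pairing with $\Omega$ gives
\[
|G_{\mu_{Q(X)}}(z)-G_{\mu_F}(z)|\le\frac{2q\hh}{(\im z)^2},
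\]
which is at most $q\hh/2$ for $\im z\ge2$.
\end{proof}

\end{document}
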